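# Online Change Detection in Correlation Structure: Unknown Variances Cost a Bounded Number of Observations in Every Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how quickly a change in the correlation matrix of a $p$-dimensional Gaussian stream can be detected when the means and variances are unknown and may change with it. The benchmark is the Kullback–Leibler divergence $\mathcal I$ at the least favourable variances. We prove that the sample correlation matrix of a window retains all of this information except a bounded number of observations' worth. The bound depends only on the smallest eigenvalues of the two correlation matrices, and not on the dimension, the window size or the largest eigenvalues. Consequently, at average run length $\gamma$ and with $\mathcal I$ bounded below, the minimax delay is $(\log\gamma)/\mathcal I+O(1)$ uniformly in $p$, and a window-limited rule that sees only sample correlations attains it. For an arbitrary class of dense or sparse changes, we show that every rule designed for known variances can be converted into a scale-invariant rule with nearly the same delay. We also treat an estimated pre-change matrix and jumps in the variances.

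## 1 Introduction

When the distributions before and after a change are known, CUSUM minimizes the worst-case detection delay under a false alarm constraint (Lorden, 1971; Moustakides, 1986). Its delay is $\log\gamma$ divided by a Kullback–Leibler (KL) divergence, up to a bounded term (Pollak, 1985).

In many multivariate streams, the event of interest alters the correlations, while the levels and scales of the individual series are a nuisance (Wied et al., 2012). Gao, Xie and Li (2025) monitor such streams through the sample correlation matrix of a sliding window, which may be much shorter than the dimension $p$. In their simulations the delays come close to those of CUSUM and improve as $p$ grows. This raises a basic question: how much must a detector lose by looking only at correlations when the dimension far exceeds the window size?

Existing theory does not answer it. Banerjee et al. (2018) and Alghamdi et al. (2024) prove optimality among rules that observe a scalar summary of the sample correlation matrix. For covariance changes, Li and Li (2023) and Bao et al. (2026) analyze particular statistics, Moen (2025) obtains rates that are optimal up to logarithms, and Malinas et al. (2025) quantify the loss from plug-in estimates. Ram and Ramdas (2026) give a general first-order lower bound for composite classes.

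The closest work concerns invariance. Likelihood ratios of invariant statistics are a classical tool in sequential analysis (Hall et al., 1965; Lai, 1981; Pollak and Siegmund, 1991). Pérez-Ortiz et al. (2024) show that they have the best worst-case growth rate, but this does not say how large that rate is. For correlation matrices, the efficient Fisher information and the profile divergence are known in fixed dimension (Hoff et al., 2014; Sei and Matsumoto, 2019). With a short window and $2p$ nuisance parameters we are instead in the situation of Neyman and Scott (1948), and the nuisance parameters are coupled through the correlations. We know of no earlier bound on the information loss in this problem that is uniform in $p$.

We make three contributions. Let $\lambda$ be a lower bound on the eigenvalues of both correlation matrices. First, the sample correlation matrix loses at most $C\lambda^{-3}$ observations' worth of information, in every dimension and for every window size. Second, for $\mathcal I\ge1$,
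$$
\left|\,\text{minimax delay}-\frac{\log\gamma}{\mathcal I}\,\right|\le C\lambda^{-3},
$$
and a window-limited rule based on sample correlations attains this bound. Third, for an unknown change in any class of bounded information, correlation change detection reduces to covariance change detection with known variances. The price is a constant factor in $\gamma$, together with a factor $1+\varepsilon$ and 16 observations in the delay.

Section 2 sets up the problem, and Section 3 defines the procedures. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

**Notation.** $\mathbb P_\nu,\mathbb E_\nu$ refer to a change at time $\nu$, and $\mathbb P_\infty,\mathbb E_\infty$ to no change. We write $\circ$ for the entrywise product, $\preceq$ for the positive semidefinite order and $\|\cdot\|_F$ for the Frobenius norm. We put $\varphi(a)=a-1-\log a$. The letter $C$ denotes an absolute constant that may vary from line to line.

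## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

We observe independent vectors in $\mathbb R^p$,
$$
x_t\sim N(\mu_0,D_0R_0D_0)\quad(t<\nu),\qquad x_t\sim N(\mu_1,D_1R_1D_1)\quad(t\ge\nu).
$$
Here $R_0,R_1$ are correlation matrices. The means $\mu_0,\mu_1$ and the positive diagonal matrices $D_0,D_1$ are unknown and unrestricted.

**Assumption 2.1.** *$R_0\ne R_1$, and $R_0,R_1\succeq\lambda\mathbf I_p$ for some $\lambda\in(0,1]$.*

This assumption is in force throughout. It allows eigenvalues of order $p$, as produced by strong common factors.

Define
$$
\mathcal I=\mathcal I(R_1,R_0)=\min_{D}\ \mathrm{KL}\big(N(0,DR_1D)\,\|\,N(0,R_0)\big),\qquad \kappa=\lambda^{-3}(1+\mathcal I),
$$
where $D=\mathrm{diag}(d)$ ranges over positive diagonal matrices. With $\Omega=R_0^{-1}$, the objective equals $\frac12d^\top(\Omega\circ R_1)d-\sum_i\log d_i$ plus a constant. It is strictly convex and coercive, so the minimizer is unique (cf. Marshall and Olkin, 1968). From now on $D$ denotes this minimizer, and $\Sigma=\Sigma(R_1)=DR_1D$ is the *least favourable covariance*. The first-order condition is
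$$
(\Omega\Sigma)_{ii}=1,\qquad i=1,\dots,p. \tag{1}
$$

### 2.2 Performance Measures

For a stopping time $T$, we take the average run length and Lorden's delay at their worst over the nuisance parameters:
$$
\mathsf{ARL}(T)=\inf_{\mu_0,D_0}\mathbb E_\infty T,\qquad
\mathsf{WADD}(T)=\sup_{\mu_0,\mu_1,D_0,D_1}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\mathbb E_\nu\big[(T-\nu+1)^+\mid x_1,\dots,x_{\nu-1}\big].
$$
For known $R_0$ and a class $\mathcal C$ of matrices $R_1$, let
$$
W_{\rm cor}(\gamma)=\inf_{T:\,\mathsf{ARL}(T)\ge\gamma}\ \sup_{R_1\in\mathcal C}\mathsf{WADD}(T).
$$
Let $W_{\rm cov}(\gamma)$ be the same quantity in the *covariance problem*, in which the law changes from $N(0,R_0)$ to $N(0,\Sigma(R_1))$ for some $R_1\in\mathcal C$. That problem has no nuisance parameters.

## 3 Online Detection Procedure

### 3.1 Correlation Likelihood Statistic

Given consecutive observations $x_1,x_2,\dots$ from one regime, form the Helmert residuals
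$$
y_k=\sqrt{k/(k+1)}\,(x_{k+1}-\bar x_{1:k}).
$$
They are i.i.d. and centred, with the covariance of the $x_t$. Stack $y_1,\dots,y_n$ as rows, and write column $i$ as $r_iu_i$ with $r_i>0$ and $\|u_i\|=1$. The sample correlation matrix of $x_1,\dots,x_{n+1}$ is $\hat R=(\langle u_i,u_j\rangle)_{ij}$. The $\sigma$-fields $\mathcal U_n=\sigma(u_1,\dots,u_p)$ increase with $n$.

In polar coordinates, the density of $(u_1,\dots,u_p)$ under the correlation matrix $R$ is a constant multiple of
$$
q_n(\hat R;R)=(\det R)^{-n/2}\int_{(0,\infty)^p}\exp\Big\{-\tfrac12r^\top(R^{-1}\circ\hat R)\,r\Big\}\prod_ir_i^{\,n-1}\,dr .
$$
This is the integral of Fisher (1962). It is finite for every $n\ge1$, including $n<p$, and is unchanged by a diagonal rescaling of $R$. The likelihood ratio on $\mathcal U_n$ is $L_n=q_n(\hat R;R_1)/q_n(\hat R;R_0)$, a function of $\hat R$ alone.

Let $\hat R_{t':t}$ be the sample correlation matrix of $x_{t'},\dots,x_t$. For a window size $w$, define
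$$
S_t=\max_{\max(1,t-w)\le t'\le t-1}\log\frac{q_{t-t'}(\hat R_{t':t};R_1)}{q_{t-t'}(\hat R_{t':t};R_0)},\qquad T^{\rm cor}=\inf\{t\ge2:S_t\ge\log\gamma\}.
$$

To analyze invariant statistics, we take the $y_k$ to be $N(0,R_0)$ under $\mathbb P_\infty$ and $N(0,\Sigma)$ under $\mathbb P_1$. Let $\ell$ be the log-likelihood ratio of $N(0,\Sigma)$ to $N(0,R_0)$, and put
$$
\ell_n=\sum_{k\le n}\ell(y_k),\qquad \Lambda_n=\ell_n-\log L_n .
$$
Thus $\Lambda_n$ is the evidence lost by standardizing the data.

### 3.2 Scale Resampling

Let $T$ be any rule for the covariance problem, and fix $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$. Feed $T$ an artificial pre-change past of length $\nu-1$, conditioned on no alarm, and then $y_1,\dots,y_n$. Let $\phi_n(y_1,\dots,y_n)$ be the probability, over the artificial past, that $T$ has stopped by then. Define
$$
M_n=\mathbb E_\infty[\phi_n\mid\mathcal U_n].
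$$
In words, we keep the directions $u_i$, redraw the lengths $r_i$ from their exact pre-change conditional law, and record how often $T$ would stop.

Given a level $x$ and integers $w,h$, consider the test that stops at the first $n\le w$ with $M_n\ge e^{-x}$. Start a copy of it at each of the times $h,2h,\dots$, and let $T^*$ be the first time at which a copy stops.

### 3.3 Reference Data and Variance Jumps

As in Gao, Xie and Li (2025), suppose now that $R_0$ is unknown and is estimated by the sample correlation matrix $\hat R_0$ of $H+1$ i.i.d. reference observations. Suppose that $R_1-R_0$ lies in a known bounded set $\mathcal A$, and let $\mathcal N\subset\mathcal A$ be a finite $\eta$-net in Frobenius norm.

Split the latest $B(m+1)$ observations into $B$ equal blocks, with sample correlation matrices $\hat R^{(1)},\dots,\hat R^{(B)}$. For $E\in\mathcal N$ with $\hat R_0+E\succ0$, put
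$$
Z_l(E)=\Big[\log\frac{q_m(\hat R^{(l)};\hat R_0+E)}{q_m(\hat R^{(l)};\hat R_0)}\Big]^+,\qquad
S_t^{\rm trim}=\max_E\ \min_{|\mathcal S|=B-K}\ \sum_{l\in\mathcal S}Z_l(E).
$$
The minimum discards the $K$ largest block scores, which protects against $K$ jumps in the means and variances.

## 4 Theoretical Analysis

Everything rests on the following bound. Note that $\mathbb E_1\log L_n$ is the KL divergence between the laws of the sample correlation matrix under $R_1$ and $R_0$.

**Theorem 4.1 (Information in the sample correlation matrix).** *For every $p$:*

*(a) For every $n\ge1$,*
$$
(n-C\lambda^{-3})\,\mathcal I\ \le\ \mathbb E_1\log L_n\ \le\ n\,\mathcal I .
$$

*(b) If $n\ge12$ and $\sigma$ is a stopping time of $(\mathcal U_k)$ with $n\le\sigma\le4n$, then $\mathbb E_1\Lambda_\sigma^2\le C\kappa^2$.*

The loss is thus proportional to the information in one observation, however many variances are unknown. In the proof, a log-Sobolev inequality bounds the loss by a quadratic form in the inverse of $\Omega\circ G$, where $G$ is the scatter matrix. The matrix $G$ may have very low rank, and $\Omega$ may have eigenvalues of order $1/p$. The key step, Lemma A.2, shows that the inverse of their entrywise product is nevertheless small on average.

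**Theorem 4.2 (Minimax delay).** *There is an absolute constant $C_0$ such that the following holds for every $p$ and $\gamma>1$. If $w\ge(2\log\gamma+C_0\kappa)/\mathcal I$, then $\mathsf{ARL}(T^{\rm cor})\ge\gamma$ and*
$$
\mathsf{WADD}(T^{\rm cor})\le\frac{\log\gamma}{\mathcal I}+\frac{C}{\lambda^3}\Big(1+\frac1{\mathcal I}\Big).
$$
*Conversely, every rule with $\mathsf{ARL}(T)\ge\gamma$ satisfies*
$$
\mathsf{WADD}(T)\ge\frac{\log\gamma-2\log\{C(1+1/\mathcal I)\}}{\mathcal I},
$$
*even if the two laws are known to be $N(0,R_0)$ and $N(0,\Sigma)$.*

Neither the threshold nor the window size depends on $p$ except through $\mathcal I$ and $\lambda$.

When $R_1$ is unknown, the optimal delay depends on the class and can be much larger than $(\log\gamma)/\mathcal I$. The next result shows that the unknown variances add little to it, whatever the structure of the class.

**Theorem 4.3 (Reduction to known variances).** *Let $\mathcal C$ be any class of matrices that satisfy Assumption 2.1 and $\mathcal I(R_1,R_0)\le\bar{\mathcal I}$. Put $\bar\kappa=\lambda^{-3}(1+\bar{\mathcal I})$. For every $p$, $\gamma>1$ and $\varepsilon\in(0,1]$,*
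$$
W_{\rm cov}(\gamma)\ \le\ W_{\rm cor}(\gamma)\ \le\ (1+\varepsilon)\,W_{\rm cov}\big(\gamma e^{C\bar\kappa/\varepsilon}\big)+16 .
$$
*The upper bound is achieved by the construction of Section 3.2.*

In particular, suppose that $\bar\kappa=o(\log\gamma)$ and $W_{\rm cov}(\gamma^{1+o(1)})\sim W_{\rm cov}(\gamma)\to\infty$. Taking $\varepsilon=(\bar\kappa/\log\gamma)^{1/2}$ gives $W_{\rm cor}(\gamma)\sim W_{\rm cov}(\gamma)$, however fast $p$ grows.

In the next result, $\lambda$ and $\varepsilon\in(0,1)$ are fixed, $\gamma\to\infty$, and all other quantities may vary with $\gamma$. Let $\mathcal I_0>0$ be the smallest information of interest.

**Theorem 4.4 (Estimated $R_0$ and variance jumps).** *Put $b=\log(2\gamma|\mathcal N|)$ and $m=\lceil(1+\varepsilon)b/(B\mathcal I_0)\rceil$. Suppose that*
$$
p^2/H=o(\eta^2),\qquad \eta^2=o(\mathcal I_0\wedge1),\qquad K=o(B),\qquad B(1+\mathcal I_0)=o(b).
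$$
*Allow the means and variances to follow any deterministic path with at most $K$ jumps in every $B(m+1)$ consecutive observations. Let $T=\inf\{t:S_t^{\rm trim}\ge(1+\varepsilon/2)b\}$. With probability tending to one, the reference data are such that, conditionally on them, $\mathsf{ARL}(T)\ge\gamma$ and*
$$
\mathsf{WADD}(T)\le(1+\varepsilon+o(1))\,\frac{\log\gamma+\log|\mathcal N|}{\mathcal I_0}
$$
*for all $R_1\succeq\lambda\mathbf I_p$ with $R_1-R_0\in\mathcal A$ and $\mathcal I(R_1,R_0)\ge\mathcal I_0$.*

By Theorem 4.2, this is first-order optimal at $\mathcal I=\mathcal I_0$ when $\log|\mathcal N|=o(\log\gamma)$. For sparse changes the second term is also sharp.

**Corollary 4.5 (Sparse changes).** *Suppose that at most $s$ correlations change. Fix $\mathcal I_0$ and $\lambda\le1-(1-e^{-2\mathcal I_0})^{1/2}$. Let $p,\gamma\to\infty$ with $H/p^2\to\infty$, $\log s=o(\log p)$ and $K+s+\log\log p=o(\log\gamma)$. Then, in the sense of Theorem 4.4, the delay*
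$$
(1+o(1))\,\frac{\log\gamma+2s\log p}{\mathcal I_0}
$$
*is attainable for every $R_0$. No rule has a smaller first-order worst-case delay when $R_0=\mathbf I_p$, even if $R_0$, the means and the variances are known.*

## 5 Examples

**Independence before the change.** In Cases 1 and 2 of the simulations of Gao, Xie and Li (2025), $R_0=\mathbf I_p$ and a block of coordinates acquires a common correlation $r>0$. Then (1) gives $\Sigma=R_1$, so $\mathcal I=-\frac12\log\det R_1$ is the full KL divergence. By Theorem 4.2, when $\mathcal I\ge1$ the rule $T^{\rm cor}$ is within $C(1-r)^{-3}$ observations of the exact CUSUM, for all $p$ and $\gamma$. Since $\mathcal I$ is of order $p$, its delay is bounded once $p\ge\log\gamma$. Their Case 4, in which $R_0$ has an eigenvalue of order $p$, satisfies Assumption 2.1 with $\lambda=1/2$.

**A change in factor strength.** Let $R_0,R_1$ be equicorrelation matrices with distinct parameters $\rho_0,\rho_1\in(0,1)$. With unit variances the KL divergence is of order $p$. However, the choice $d_i^2=(1-\rho_0)/(1-\rho_1)$ matches all eigenvalues but one, and shows that $\mathcal I$ is bounded in $p$. The minimax delay therefore stays of order at least $\log\gamma$ in every dimension. Here the CUSUM with known unit variances is an unattainable benchmark.

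**A near collinearity.** Some dependence on $\lambda$ in Theorem 4.1 is necessary.

**Proposition 5.1.** *Let $\lambda\le1/2$. Let $R_1$ and $R_0$ be the correlation matrices of $\mathbf I_p-(1-a)\mathbf 1\mathbf 1^\top/p$ for $a=\lambda$ and $a=2\lambda$, respectively. Put $\theta=(\mathbb E\chi_n)^2/n$. For fixed $n$,*
$$
\lim_{p\to\infty}\frac{\mathbb E_1\log L_n}{n\mathcal I}=\frac1{\varphi(1/2)}\,\varphi\Big(\frac{1-\theta+\theta\lambda}{1-\theta+2\theta\lambda}\Big)\le C(n\lambda)^2 .
$$

A window much shorter than $1/\lambda$ can thus lose almost all of its information.

## 6 Discussions and Conclusion

For Gaussian streams whose correlation matrices are bounded away from singularity, the sample correlation matrix of a short window is nearly as informative as the raw data at the least favourable variances. This determines the minimax delay up to an additive constant in every dimension. It also lets procedures for covariance changes be carried over to correlation changes.

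Several questions remain. The worst-case information loss lies between orders $\lambda^{-1}$ and $\lambda^{-3}$, and we have not found the exact power. Theorem 4.3 is not informative when $\bar{\mathcal I}$ is much larger than $\log\gamma$. We do not claim that the reference size in Theorem 4.4 is minimal, and our proofs use normality and serial independence. Finally, the theorems concern the exact statistics. The integrand of $q_n$ is log-concave, so the methods of Lovász and Vempala (2006) apply to it, but we have not studied an implementation.

# Supplementary Material

## A Proofs

### A.1 Preliminaries

We use the Bakry–Émery and Brascamp–Lieb inequalities; see Bobkov and Ledoux (2000) for both. Let $\pi\propto e^{-V}$ be a probability density on an open convex set.

- **(BE)** If $\nabla^2V\succeq M\succ0$ for a constant matrix $M$, and $f=\log(d\pi'/d\pi)$ is smooth, then $\mathrm{KL}(\pi'\|\pi)\le\frac12\int\nabla f^\top M^{-1}\nabla f\,d\pi'$.
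- **(BL)** If $\nabla^2V\succ0$ and $f$ is smooth, then $\mathrm{Var}_\pi f\le\int\nabla f^\top(\nabla^2V)^{-1}\nabla f\,d\pi$.

We also use an observation of Lai (1998). If $\mathbb E_\infty T\ge\gamma$, then for each integer $w\ge1$ there is a $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$ and
$$
\mathbb P_\infty(T<\nu+w\mid T\ge\nu)\le w/\gamma. \tag{2}
$$
Otherwise $\mathbb E_\infty T\le w\sum_{k\ge0}\mathbb P_\infty(T>kw)<\gamma$.

Let $A=\Omega^{1/2}\Sigma\Omega^{1/2}$ have eigenvalues $a_k$ and orthonormal eigenvectors $v_k$. Then $2\mathcal I=\sum_k\varphi(a_k)$. The elementary bounds
$$
\varphi(a)\ge\frac{(a-1)^2}{2\max(a,1)},\qquad\varphi(a)\ge\frac{(a-2)^+}2 \tag{3}
$$
give $\sum_k(a_k-2)^+\le4\mathcal I$ and
$$
\tau^2:=\tfrac12\sum_k(a_k-1)^2\le8\,\mathcal I(1+\mathcal I).
$$
Under $\mathbb P_1$, the variable $\ell(y)-\mathcal I$ has the law of $\frac12\sum_k(a_k-1)(g_k^2-1)$ with independent standard normal $g_k$. Its variance is $\tau^2$ and its fourth cumulant is at most $12\tau^4$. Hence
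$$
\mathbb E_1(\ell_n-n\mathcal I)^2\le8n\mathcal I\kappa,\qquad\mathbb E_1(\ell_n-n\mathcal I)^4\le C(n\mathcal I\kappa)^2. \tag{4}
$$

Put $\Delta=\Omega-\Sigma^{-1}$ and $J_i=(\Delta\Sigma\Delta)_{ii}$.

**Lemma A.1.** *We have $\sum_iJ_i\le44\,\mathcal I/\lambda^2$ and $\sum_id_i^2J_i\le2\tau^2/\lambda$.*

**Proof.** Since $D^2\preceq\Sigma/\lambda$, we have $\sum_id_i^2J_i\le\lambda^{-1}\mathrm{tr}(\Sigma\Delta\Sigma\Delta)=2\tau^2/\lambda$.

Next, $\Delta\Sigma\Delta=\Omega^{1/2}(A-2\mathbf I_p+A^{-1})\Omega^{1/2}$, so
$$
\sum_iJ_i=\sum_k(v_k^\top\Omega v_k)\frac{(a_k-1)^2}{a_k}.
$$
By (3) and $\Omega\preceq\mathbf I_p/\lambda$, the terms with $a_k\ge1/2$ sum to at most $8\mathcal I/\lambda$.

By (3), the number $k_0$ of remaining terms is at most $16\mathcal I$. Each is at most $v_k^\top A^{-1/2}\Omega A^{-1/2}v_k$. The matrix $A^{-1/2}\Omega A^{-1/2}$ has the same eigenvalues as $\Omega^{1/2}A^{-1}\Omega^{1/2}=\Sigma^{-1}\preceq D^{-2}/\lambda$. By Ky Fan's maximum principle, the remaining terms sum to at most
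$$
\lambda^{-1}\max_{|\mathcal S|=k_0}\sum_{i\in\mathcal S}d_i^{-2}.
$$
By (1) and Cauchy–Schwarz, $1\le d_i^2(\Omega\Sigma\Omega)_{ii}$. Moreover, $\Omega\Sigma\Omega\preceq2\Omega+\Omega^{1/2}(A-2\mathbf I_p)^+\Omega^{1/2}$. Therefore $\sum_{i\in\mathcal S}d_i^{-2}\le(2k_0+4\mathcal I)/\lambda\le36\mathcal I/\lambda$, and the claim follows. ∎

The next lemma is a random counterpart of the inequality $R^{-1}\circ R\succeq\mathbf I_p$ of Fiedler (1961). Its proof splits off an independent noise component, a device used for example by Barber and Kolar (2018).

**Lemma A.2.** *Let $Y$ have $m\ge6$ independent $N(0,\Sigma)$ rows, and let $z\in\mathbb R^p$ be independent of $Y$. Then*
$$
\big\|z^\top(\Omega\circ Y^\top Y)^{-1}z\big\|_{L^2}\le\frac{\sqrt3}{\lambda(m-5)}\sum_i\frac{\|z_i^2\|_{L^2}}{d_i^2}.
$$

**Proof.** The matrix $\Omega\circ Y^\top Y$ is positive definite, because $\Omega\succ0$ and $Y^\top Y$ has a positive diagonal. Let $W\in\mathbb R^{m\times p}$ have columns satisfying $\langle Y_i,W_i\rangle=z_i$. For every $c\in\mathbb R^p$,
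$$
c^\top z=\langle Y\mathrm{diag}(c)\Omega^{1/2},\,WR_0^{1/2}\rangle\le\{c^\top(\Omega\circ Y^\top Y)c\}^{1/2}\,\|WR_0^{1/2}\|_F .
$$
Optimizing over $c$ gives
$$
z^\top(\Omega\circ Y^\top Y)^{-1}z\le\sum_{i,j}\Gamma_{ij},\qquad\Gamma=R_0\circ W^\top W\succeq0. \tag{5}
$$

We choose $W$ so that the off-diagonal terms cancel on average. Since $\Sigma\succeq\lambda D^2$, we can write $Y_i=F_i+\sqrt\lambda\,d_i\xi_i$. Here $F$ has independent $N(0,\Sigma-\lambda D^2)$ rows, the $\xi_i$ are standard normal in $\mathbb R^m$, and $z,F,\xi_1,\dots,\xi_p$ are independent. Let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $F_i$, and set
$$
W_i=\frac{z_i\,\xi_i^\perp}{\sqrt\lambda\,d_i\|\xi_i^\perp\|^2}.
$$
Then $\langle Y_i,W_i\rangle=z_i$. Given $(F,z)$, the $W_i$ are independent and symmetric, so multiplying them by independent random signs leaves their law unchanged. Averaging over those signs gives
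$$
\mathbb E\Big(\sum_{i,j}\Gamma_{ij}\Big)^2=\mathbb E\Big[(\mathrm{tr}\,\Gamma)^2+2\sum_{i\ne j}\Gamma_{ij}^2\Big]\le3\,\mathbb E(\mathrm{tr}\,\Gamma)^2 .
$$
Because $R_0$ has unit diagonal, $\mathrm{tr}\,\Gamma=\sum_iz_i^2/(\lambda d_i^2\|\xi_i^\perp\|^2)$. The variable $\|\xi_i^\perp\|^2$ is independent of $z$ and is chi-square with at least $m-1$ degrees of freedom. Thus $\mathbb E\|\xi_i^\perp\|^{-4}\le(m-5)^{-2}$. Now use (5) and Minkowski's inequality. ∎

### A.2 Proof of Theorem 4.1

Let $G_k=\sum_{t\le k}y_ty_t^\top$ and $z_k=\sum_{t\le k}y_t\circ\Delta y_t$. By (1), $(\Delta\Sigma)_{ii}=0$. Under $\mathbb P_1$, the variables $y_{ti}$ and $(\Delta y_t)_i$ are therefore independent normals with variances $d_i^2$ and $J_i$. So $(z_k)$ is a centred random walk, and its coordinates satisfy
$$
\mathbb E_1z_{ki}^2=k\,d_i^2J_i,\qquad\|z_{ki}^2\|_{L^2}\le\sqrt3\,(k+2)\,d_i^2J_i. \tag{6}
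$$

*Step 1: conditioning on the directions.* Given $\mathcal U_k$, the vector $r$ of column lengths has density
$$
\pi_0(r)\propto\exp\{-\tfrac12r^\top(\Omega\circ\hat R)r\}\prod_ir_i^{k-1}
$$
under $\mathbb P_\infty$. Its density $\pi_1$ under $\mathbb P_1$ has $\Sigma^{-1}$ in place of $\Omega$. We have $\Lambda_k=\log(\pi_1/\pi_0)(r)$ and $r_i\,\partial\Lambda_k/\partial r_i=z_{ki}$.

The Hessian of $-\log\pi_0$ dominates $\Omega\circ\hat R$. The Hessian of $-\log\pi_1$ dominates $(k-1)\,\mathrm{diag}(r_i^{-2})$. Since $G_k=\mathrm{diag}(r)\hat R\,\mathrm{diag}(r)$, (BE) and (BL) give, for $k\ge2$,
$$
0\le\mathbb E_1[\Lambda_k\mid\mathcal U_k]\le\tfrac12\mathbb E_1[Q_k\mid\mathcal U_k],\qquad
\mathrm{Var}_1(\Lambda_k\mid\mathcal U_k)\le\frac{\mathbb E_1[\|z_k\|^2\mid\mathcal U_k]}{k-1}, \tag{7}
$$
where $Q_k=z_k^\top(\Omega\circ G_k)^{-1}z_k$.

*Step 2: bounding $Q_\sigma$.* Let $n$ and $\sigma$ be as in (b), and put $M=\Omega\circ G_n$. By the Schur product theorem, $Q_\sigma\le z_\sigma^\top M^{-1}z_\sigma$. For $k\ge n$, the variable $(z_k^\top M^{-1}z_k)^2$ is a convex function of a martingale. Optional sampling gives
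$$
\|Q_\sigma\|_{L^2}\le\|z_{4n}^\top M^{-1}z_{4n}\|_{L^2}.
$$
Put $m=\lfloor n/2\rfloor$, $M'=\Omega\circ G_m$ and $M''=\Omega\circ(G_{2m}-G_m)$. Both matrices are dominated by $M$, so
$$
z_{4n}^\top M^{-1}z_{4n}\le2\,z_m^\top(M'')^{-1}z_m+2\,(z_{4n}-z_m)^\top(M')^{-1}(z_{4n}-z_m).
$$
In each term the vector is independent of the rows that define the matrix. Lemma A.2, (6) and Lemma A.1 yield
$$
\|Q_\sigma\|_{L^2}\le\frac{6(4n+4)}{\lambda(m-5)}\sum_iJ_i\le C\lambda^{-3}\mathcal I. \tag{8}
$$

*Step 3: conclusion.* We have $\mathbb E_1\log L_n=n\mathcal I-\mathbb E_1\Lambda_n$, and $0\le\mathbb E_1\Lambda_n\le n\mathcal I$ by the chain rule. This proves (a) for $n<12$. For $n\ge12$, use (7) and (8) with $\sigma=n$.

For (b), the events $\{\sigma=k\}$ belong to $\mathcal U_k$. Hence (7), optional sampling and Lemma A.1 give
$$
\mathbb E_1\Lambda_\sigma^2\le\tfrac14\mathbb E_1Q_\sigma^2+\frac{\mathbb E_1\|z_{4n}\|^2}{n-1}\le C\lambda^{-6}\mathcal I^2+C\tau^2/\lambda\le C\kappa^2 .\qquad\blacksquare
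$$

### A.3 Proof of Theorem 4.2

Put $b=\log\gamma$ and $N=\inf\{n\ge1:\log L_n\ge b\}$.

*False alarms.* Under $\mathbb P_\infty$, $(L_n)$ is a nonnegative martingale with mean one, so $\mathbb P_\infty(N\le w)\le1/\gamma$. Theorem 2 of Lorden (1971) states that if a test on i.i.d. data stops with probability at most $\alpha$, then starting a copy at every time gives a mean time to the first stop of at least $1/\alpha$. Hence $\mathsf{ARL}(T^{\rm cor})\ge\gamma$.

*Delay.* We first show that
$$
\mathbb E_1N\le(b+C\kappa)/\mathcal I. \tag{9}
$$
Since $N$ increases with $b$, we may assume that $b\ge24\kappa$. The increments of $\log L_n$ are dependent, so renewal theory does not apply. We instead construct a stopping time of $(\mathcal U_n)$ at which $\ell_n$ is close to $b$, by repeatedly halving the remaining distance.

Let $g_j=2^{-j}b$, $\sigma_0=0$, $L_0=1$ and $\Lambda_0=0$. Given $\sigma_j$, put $e_j=b-g_j-\log L_{\sigma_j}$, and let $\tilde e_j$ be the point of $[-g_{j+1},g_{j+1}]$ nearest to $e_j$. Define
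$$
m_j=\lfloor(g_{j+1}+\tilde e_j)/\mathcal I\rfloor,\qquad\sigma_{j+1}=\sigma_j+m_j .
$$
Then $0\le m_j\mathcal I\le g_j$ and $\sigma_1=\lfloor b/(2\mathcal I)\rfloor\ge12$. For $j\ge1$ we have $\sigma_1\le\sigma_j\le3b/(2\mathcal I)\le4\sigma_1$, so Theorem 4.1(b) applies to $\sigma_j$.

Let $\zeta_j=\ell_{\sigma_{j+1}}-\ell_{\sigma_j}-m_j\mathcal I$. By (4), $\mathbb E_1\zeta_j^4\le C\kappa^2g_j^2$. The definitions give
$$
|e_{j+1}|\le(|e_j|-g_{j+1})^++\omega_j,\qquad\omega_j=\mathcal I+|\zeta_j|+|\Lambda_{\sigma_j}|+|\Lambda_{\sigma_{j+1}}| .
$$
Thus $o_j=(|e_j|-g_{j+1})^+$ satisfies $o_0=0$ and $o_{j+1}\le o_j+(\omega_j-g_j/4)^+$.

Let $j_*$ be the last index with $g_{j_*}\ge24\kappa$. For $j\le j_*$, compare each of the four terms of $\omega_j$ with $g_j/16$. This gives
$$
\mathbb E_1(\omega_j-g_j/4)^+\le C\,\mathbb E_1\zeta_j^4/g_j^3+C\kappa^2/g_j\le C\kappa^2/g_j .
$$
Summing the geometric series gives $\mathbb E_1o_{j_*}\le C\kappa$. Also $\mathbb E_1\omega_{j_*}\le C\kappa$, because $g_{j_*}<48\kappa$. Therefore $\sigma=\sigma_{j_*+1}$ satisfies $\mathbb E_1|\ell_\sigma-b|\le C\kappa$. By Wald's identity, $\mathbb E_1\sigma\le(b+C\kappa)/\mathcal I$.

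For $k\ge1$, the event $N>\sigma+k$ forces one of the three variables
$$
b-\ell_\sigma,\qquad k\mathcal I-(\ell_{\sigma+k}-\ell_\sigma),\qquad\Lambda_{\sigma+k}
$$
to exceed $k\mathcal I/3$. Theorem 4.1(b) applies to $\sigma+k$. Together with (4), it gives
$$
\mathbb P_1(N>\sigma+k)\le\mathbb P_1(b-\ell_\sigma>k\mathcal I/3)+\min\{1,\ C\kappa^2/(k\mathcal I)^2\}.
$$
The sum over $k$ is at most $C\kappa/\mathcal I$. Since $\kappa/\mathcal I\ge1$, this proves (9).

Now return to the original $b$. Since $w\mathcal I\ge2b+C_0\kappa$, Chebyshev's inequality, (4) and Theorem 4.1(b) give
$$
\mathbb P_1(N>w)\le\mathbb P_1(\ell_w-\Lambda_w<w\mathcal I/2)\le\frac{C\kappa}{2b+C_0\kappa}\le\frac12
$$
for large $C_0$. The tests started at $\nu,\ \nu+w+1,\ \nu+2(w+1),\dots$ are independent of each other and of the past. Their laws do not depend on the means or variances. By Wald's identity,
$$
\mathsf{WADD}(T^{\rm cor})\le\frac{\mathbb E_1N+1}{\mathbb P_1(N\le w)}\le\frac{b+C\kappa}{\mathcal I}.
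$$

*Lower bound.* The argument uses the Shiryaev–Roberts statistic, in the spirit of Pollak (1985). Take the laws $N(0,R_0)$ and $N(0,\Sigma)$, and suppose that $T$ has a finite worst-case delay $W$. Truncating $T$ if necessary, assume that $\gamma\le g:=\mathbb E_\infty T<\infty$.

Define a probability measure on pairs consisting of a change time and a path by
$$
\mathbb Q(\nu=k,\ \cdot\,)=g^{-1}\,\mathbb P_k(\,\cdot\cap\{T\ge k\}).
$$
Let $Z=\sum_{t=\nu}^T\ell(x_t)$, and let $V_t=\sum_{k\le t}\exp\sum_{i=k}^t\ell(x_i)$ with $V_0=0$. Wald's identity gives $\mathbb E_{\mathbb Q}Z\le\mathcal IW$. A change of measure gives $\mathbb E_{\mathbb Q}V_T^{-1}=1/g$, so $\mathbb E_{\mathbb Q}\log V_T\ge\log\gamma$ by Jensen's inequality. Moreover,
$$
V_Te^{-Z}=V_{\nu-1}+\sum_{k=\nu}^T\exp\Big\{-\sum_{i=\nu}^{k-1}\ell(x_i)\Big\}.
$$

Let $c=\mathbb E_\infty e^{\ell/2}=\mathbb E_1e^{-\ell/2}<1$. The square root of the sum over $k$ has $\mathbb Q$-mean at most $\sum_{j\ge0}c^j=1/(1-c)$. Since $\mathbb E_\infty[\sqrt{V_{t+1}}\mid x_1,\dots,x_t]\le c(1+\sqrt{V_t})$, optional stopping gives
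$$
\mathbb E_{\mathbb Q}\sqrt{V_{\nu-1}}=g^{-1}\,\mathbb E_\infty\sum_{t<T}\sqrt{V_t}\le\frac c{1-c}.
$$
By Jensen's inequality again,
$$
\mathcal IW\ge\log\gamma-2\log\frac{1+c}{1-c}.
$$
Finally, $-\log c=\frac12\sum_k\log\{(1+a_k)/(2\sqrt{a_k})\}$, and each summand is at least $\min\{\varphi(a_k),1\}/C$. Hence $1-c\ge(\mathcal I\wedge1)/C$, which gives the stated bound. ∎

### A.4 Proof of Theorem 4.3

The first inequality holds because the covariance problem is a submodel.

For the second, let $T$ have $\mathbb E_\infty T\ge\gamma'$ and worst-case delay $W<\infty$ over $\mathcal C$ in the covariance problem. Note that $W\ge1$. Put
$$
\delta=\varepsilon/12,\qquad w=\lceil W/\delta\rceil,\qquad h=\lceil\delta W\rceil,\qquad x=C_1\bar\kappa/\delta,
$$
where $C_1$ is a large absolute constant. Choose $\nu$ as in (2), with $\gamma'$ in place of $\gamma$. The functions $\phi_n$ of Section 3.2 increase with $n$. They satisfy $\mathbb E_\infty\phi_w\le w/\gamma'$ and, for each $R_1\in\mathcal C$,
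$$
\sum_{n\ge0}\mathbb E_1(1-\phi_n)\le W.
$$
Let $N$ be the first $n\le w$ with $M_n\ge e^{-x}$, and $N=\infty$ if there is none.

Under $\mathbb P_\infty$, $(M_n)$ is a nonnegative submartingale. Doob's inequality gives $\mathbb P_\infty(N\le w)\le\alpha:=e^xw/\gamma'$. The first $k$ copies all fail to stop with probability at least $1-k\alpha$, and in that case $T^*\ge(k+1)h$. Hence
$$
\mathsf{ARL}(T^*)\ge h\sum_{k\ge0}(1-k\alpha)^+\ge\frac h{2\alpha}\ge\frac{\delta^2e^{-x}\gamma'}4\ge\gamma'e^{-C\bar\kappa/\varepsilon}.
$$

Now fix $R_1\in\mathcal C$. Since $e^{\Lambda_n}$ is the conditional likelihood ratio given $\mathcal U_n$,
$$
\mathbb E_1[\phi_n\mathbf 1\{\Lambda_n\le x/2\}\mid\mathcal U_n]\le e^{x/2}M_n .
$$
For $12\le n\le w$, Theorem 4.1(b) therefore gives
$$
\mathbb P_1(N>n)\le\mathbb P_1(M_n<e^{-x})\le\mathbb E_1(1-\phi_n)+e^{-x/2}+C\bar\kappa^2/x^2\le\mathbb E_1(1-\phi_n)+\delta^2 .
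$$
It follows that $\mathbb E_1(N\wedge w)\le(1+2\delta)W+12$ and $\mathbb P_1(N>w)\le W/w+\delta^2\le2\delta$.

After the change, follow the first copy that starts. If it fails, follow the first copy that starts after its window ends, and so on. These trials are independent, and each takes at most $h+(N\wedge w)$ observations, including the wait. Thus
$$
\mathsf{WADD}(T^*)\le\frac{(1+3\delta)W+13}{1-2\delta}\le(1+\varepsilon)W+16 .
$$
Take $\gamma'=\gamma e^{C\bar\kappa/\varepsilon}$ and the infimum over $T$. ∎

### A.5 Proof of Theorem 4.4

By invariance, take the reference data to have covariance $R_0$, and let $\hat\Sigma_0$ be their sample covariance. Both $\|\Omega^{1/2}\hat\Sigma_0\Omega^{1/2}-\mathbf I_p\|_F^2$ and $\|\hat R_0-R_0\|_F^2$ have mean at most $Cp^2/H$. With probability tending to one, both norms are at most $\eta$. We condition on such reference data.

Let $\beta=\{(\mathcal I_0\wedge1)/\eta^2\}^{1/4}$. Then $\beta\to\infty$ and $\beta^2\eta^2=o(\mathcal I_0\wedge1)$.

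Call a block *clean* if it contains no jump. Let $f_0,\hat f,f_1,f_E$ be the densities of the directions in a clean block under $R_0,\hat R_0,R_1,\hat R_0+E$. The $\beta$-th moment of $dN(0,1+e)/dN(0,1)$ under $N(0,1)$ is $(1+e)^{(1-\beta)/2}\{1-(\beta-1)e\}^{-1/2}$. This is at most $\exp(\beta^2e^2/2)$ when $\beta|e|\le1/2$. Apply this bound to the eigenvalues of $\Omega\hat\Sigma_0$ and to their reciprocals. Jensen's inequality then gives
$$
\int(\hat f/f_0)^\beta f_0\le e^{2m\beta^2\eta^2},\qquad\int(f_0/\hat f)^\beta\hat f\le e^{2m\beta^2\eta^2}. \tag{10}
$$

*False alarms.* Put $\vartheta=1-1/\beta$. Hölder's inequality under $\hat f$ and (10) give $\int(f_E/\hat f)^\vartheta f_0\le e^{2m\beta\eta^2}$. So $\mathbb E_\infty e^{\vartheta Z_l(E)}\le2e^{2m\beta\eta^2}$ on clean blocks. The trimmed sum is at most the sum over a fixed set of $B-K$ clean blocks. Since $B=o(b)$ and $Bm\beta\eta^2=o(b)$, we eventually have
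$$
\mathbb P_\infty\{S_t^{\rm trim}\ge(1+\varepsilon/2)b\}\le|\mathcal N|\,2^B\exp\{2Bm\beta\eta^2-\vartheta(1+\varepsilon/2)b\}\le\frac1{2\gamma}.
$$
Hence $\mathbb E_\infty T\ge\sum_{t\ge0}\{1-t/(2\gamma)\}^+\ge\gamma$.

*Delay.* Choose $E\in\mathcal N$ with $\|\hat R_0+E-R_1\|_F\le2\eta$. Eventually $\hat R_0+E\succeq(\lambda/2)\mathbf I_p$. On a clean post-change block,
$$
m\mathcal I-\log(f_E/\hat f)=\{m\mathcal I-\log(f_1/f_0)\}+\log(f_1/f_E)+\log(\hat f/f_0).
$$
We bound the mean of the positive part of each term.

- For the first term, (4) and Theorem 4.1(b) give $C(\sqrt{m\mathcal I\kappa}+\kappa)$.
- For the second, the mean is at most $\mathrm{KL}(f_1\|f_E)+1\le Cm\eta^2/\lambda^2+1$, by data processing.
- For the third, use $\int\psi f_1\le\mathrm{KL}(f_1\|f_0)+\log\int e^\psi f_0$ with $\psi=\beta\{\log(\hat f/f_0)\}^+$. By (10), this gives $(m\mathcal I+\log2+2m\beta^2\eta^2)/\beta$.

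All three bounds are $o(m\mathcal I)$, uniformly over $\mathcal I\ge\mathcal I_0$, because $m\mathcal I/(1+\mathcal I)\ge m\mathcal I_0/(1+\mathcal I_0)\to\infty$. The scores are nonnegative, so on a fully post-change window,
$$
S_t^{\rm trim}\ge(B-2K)m\mathcal I-\sum_{l\text{ clean}}\{m\mathcal I-Z_l(E)\}^+=(1-o_{\mathbb P}(1))\,Bm\mathcal I .
$$
Since $Bm\mathcal I\ge(1+\varepsilon)b$, each such window raises an alarm with probability $1-o(1)$. Disjoint windows are independent. The delay is therefore at most $(1+o(1))B(m+1)=(1+\varepsilon+o(1))b/\mathcal I_0$. ∎

### A.6 Proof of Corollary 4.5

A grid on each support gives $|\mathcal N|\le p^{2s}(C\sqrt s/\eta)^s$. Let $\eta\to0$ so slowly that $p^2/H=o(\eta^2)$ and $\log(1/\eta)=o(\log p)$. Choose $B$ with $K=o(B)$ and $B=o(\log\gamma)$. Theorem 4.4 gives the upper bound, on letting $\varepsilon\to0$ slowly.

The lower bound is a mixture argument of the kind used for multiple streams (cf. Chan, 2017). Form $s$ groups of $\lfloor p/s\rfloor$ coordinates. In each group, choose one of its $G$ pairs uniformly, and give it the correlation $\rho>0$ defined by $-\frac s2\log(1-\rho^2)=\mathcal I_0$. The resulting matrices belong to the class, and $\log G\sim2\log p$.

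Put $b_*=\log\gamma+s\log G$ and $w=\lfloor(1-\varepsilon)b_*/\mathcal I_0\rfloor$. The mixture likelihood ratio $\bar L$ of $w$ observations is a product over the groups of factors $e^X/G+U$. Here $X$ is the log-likelihood ratio of the true pair. The term $U\ge0$ collects the other pairs and has post-change mean at most one.

The variable $X$ has mean at most $(1-\varepsilon)b_*/s$ and variance $w\rho^2\le2b_*/s$. Hence $\mathbb E\{X-(1-\varepsilon/2)b_*/s\}^+\le1/\varepsilon$. Also,
$$
\log(e^X/G+U)\le(X-\log G)^++\log(1+U).
$$
Summing over the groups gives
$$
\mathbb E\{\log\bar L-(1-\varepsilon/2)\log\gamma\}^+\le s(1/\varepsilon+\log2)=o(\log\gamma).
$$
Take $\nu$ from (2). Under the mixture with a change at $\nu$,
$$
\mathbb P(T<\nu+w\mid T\ge\nu)\le\gamma^{1-\varepsilon/4}\,w/\gamma+\mathbb P(\bar L>\gamma^{1-\varepsilon/4})\to0,
$$
because $\log w=o(\log\gamma)$. The worst-case delay is thus at least $(1-o(1))w$, and $\varepsilon$ is arbitrary. ∎

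### A.7 Proof of Proposition 5.1

By symmetry and uniqueness, $D$ is a multiple of the identity. Since $\mathrm{tr}A=p$ by (1), the eigenvalues of $A$ are $c_p,\dots,c_p,c_p/2$ with $c_p=p/(p-1/2)$. Hence $\mathcal I\to\varphi(1/2)/2$.

Take $N(0,\mathbf I_p)$ rows as the reference law. Relative to it, the covariance $\mathbf I_p-(1-a)\mathbf 1\mathbf 1^\top/p$ has likelihood ratio
$$
F_a(V)=a^{-n/2}\exp\{-(1/a-1)\|V\|^2/2\},\qquad V=p^{-1/2}\sum_ir_iu_i\in\mathbb R^n .
$$
Write $V=\sqrt\theta\,U+p^{-1/2}\sum_i(r_i-\mathbb Er_i)u_i$, where $U=(n/p)^{1/2}\sum_iu_i$. By the central limit theorem, $U\Rightarrow N(0,\mathbf I_n)$. Given the directions, the second term converges in law to $N(0,(1-\theta)\mathbf I_n)$, almost surely.

Since $F_a$ is bounded and Lipschitz, $\mathbb E[F_a(V)\mid\mathcal U_n]-\bar F_a(U)\to0$ in probability. Here
$$
\bar F_a(u)=\mathbb EF_a(\sqrt\theta\,u+\sqrt{1-\theta}\,\xi),\qquad\xi\sim N(0,\mathbf I_n),
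$$
is the density of $N(0,(1-\theta+\theta a)\mathbf I_n)$ relative to $N(0,\mathbf I_n)$.

The function $F_{2\lambda}$ is bounded and $F_\lambda/F_{2\lambda}\le2^{n/2}$. By bounded convergence, $\mathbb E_1\log L_n$ tends to the KL divergence between the two limiting normal laws, which is
$$
\frac n2\,\varphi\Big(\frac{1-\theta+\theta\lambda}{1-\theta+2\theta\lambda}\Big).
$$
Finally, $n(1-\theta)=\mathrm{Var}\,\chi_n$ is positive and tends to $1/2$. The argument of $\varphi$ therefore lies in $[1/2,1]$ and within $Cn\lambda$ of one, which gives the last inequality. ∎
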